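\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Real}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[Optimal rate of Lipschitz-stable methods]{Optimal dimension-free convergence rate of Lipschitz-stable methods in smooth convex optimization}
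\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{optimization, gradient flow, nonlinear stability, acceleration, oracle complexity}

\begin{abstract}
Linear stability prevents a fixed explicit integrator from accelerating the gradient flow. This argument does not reach schemes with growing stability domains, or methods that are not integrators. We use nonlinear stability instead and determine the price of acceleration for all first-order methods. Consider methods that make $k$ gradient evaluations and whose output, on every $L$-smooth convex function, is $M$-Lipschitz in the initial point, where $M\ge1$. We prove that in sufficiently high dimension their best worst-case error from initial distance $R$ is
\[
\Theta\left(\frac{LR^2}{k\min\{k,\,1+\log M\}}\right).
\]
The lower bound allows arbitrary adaptivity and randomization. Hence steepest descent has the optimal dimension-free order among methods with bounded sensitivity, and every method with the dimension-free rate $\mathrm{O}(1/k^2)$ is exponentially sensitive to its initial point.
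\end{abstract}
\maketitle

\section{Introduction}
Many methods for minimizing a convex function $f:\RR^d\to\RR$ with $L$-Lipschitz gradient are discretizations of ordinary differential equations (ODEs). The basic example is steepest descent,
\[
x_{i+1}=x_i-h\nabla f(x_i),
\]
which for $h=1/L$ inherits two properties of the gradient flow $\dot x=-\nabla f(x)$. Its error after $k$ steps is $\mathrm{O}(1/k)$, and two runs from different initial points never move apart. Nesterov's method~\cite{Nesterov}, which has its own ODE model~\cite{Su}, improves the error to $\mathrm{O}(1/k^2)$.

In continuous time any rate can be produced by rescaling time~\cite{Wibisono}. Ushiyama, Sato and Matsuo~\cite{USM22,USM25} showed that numerical stability removes this freedom. Under their assumptions, $k$ steps of a scheme with a bounded, fixed stability domain cover only $\mathrm{O}(k)$ units of properly normalized time. At the end of~\cite{USM22} they point out that schemes with expanding stability domains escape the argument. Such schemes exist: Runge--Kutta--Chebyshev methods cover time of order $k^2/L$ with $k$ evaluations on linear gradient flows~\cite{Hairer,Eftekhari}. Methods with line searches or other nonlinear decisions have no stability domain at all. One would therefore like a limit on speed that follows from stability alone, whatever the form of the method.

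In this paper we find this limit for the nonlinear notion of stability, namely Lipschitz dependence on the initial point. If the Lipschitz constant is at most $M\ge1$ on all $L$-smooth convex functions, then in sufficiently high dimension the best error of any first-order method is of order $1/(k\min\{k,1+\log M\})$ (Theorem~\ref{thm:main}). The lower bound has a version for perturbations of a prescribed finite size. For deterministic methods that move in the span of the gradients, in dimension $d\ge2k+4$, we also bound the gradient flow time that can be covered and determine the corresponding law for strongly convex functions (Section~\ref{sec:ex}).

The closest earlier result is due to Attia and Koren~\cite{AK21}. They proved that Nesterov's method can be exponentially unstable, refuting a conjecture of Chen, Jin and Yu~\cite{CJY}, who had derived a polynomial trade-off between convergence and stability from statistical lower bounds. The construction in~\cite{AK21} follows the recursion of that particular method; we show that in high dimension no method with the same rate avoids the instability. In the other direction, regularization gives stability against perturbations of a prescribed size, at the cost of logarithmic factors in the accelerated rate~\cite{AK22,ZYKH}. For perturbations of the initial point, our theorem shows that a logarithmic loss is necessary.

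The role of a disc in our proof has precedents for schemes with fixed coefficients. These include the largest disc theorem of Jeltsch and Nevanlinna~\cite{JN}, the contractivity theory of Runge--Kutta methods for convex gradient systems~\cite{SZ}, and rate limits for linear time-invariant methods on sector-bounded gradients~\cite{LS}. The main new ingredient is Proposition~\ref{prop:two}, which imposes stability on a disc even when the coefficients are chosen adaptively.

\section{Preliminary: nonlinear stability}
Let $\cF_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient that attain their minimum $f^\star$; the case $\mu=0$ means convex. Norms are Euclidean and logarithms are natural.

\begin{dfn}
A \emph{method with $k$ evaluations} on $\RR^d$ receives $x_0$, asks for $f$ and $\nabla f$ at $k$ successive points, and returns a point $\cA_f(x_0)$. Each query point and the output are arbitrary measurable functions of $x_0$, the previous answers and a random seed. We call $\cA$ a \emph{span method} if each of these points lies in $x_0$ plus the span of the gradients received before it. For given $L,R>0$, put
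\[
\err(\cA)=\sup\left\{\frac{\EE f(\cA_f(x_0))-f^\star}{LR^2}\ \middle|\ f\in\cF_{0,L},\ \dist(x_0,\operatorname{argmin}f)\le R\right\}.
\]
\end{dfn}

Explicit Runge--Kutta schemes for a time-rescaled gradient flow are span methods, however their steps and stage numbers vary. So are momentum and conjugate gradient methods.

\begin{dfn}
A method is \emph{$M$-stable} on a class of functions (by default $\cF_{0,L}$) if
\begin{equation}\label{eq:stable}
\EE\,|\cA_f(x_0)-\cA_f(x_0')|\le M|x_0-x_0'|
\end{equation}
for every $f$ in the class and all $x_0,x_0'$, where both runs use the same seed. It is \emph{$(M,\delta)$-stable} if \eqref{eq:stable} holds whenever $|x_0-x_0'|=\delta R$ and both points are within distance $R$ of a minimizer.
\end{dfn}

A method may depend on $k,d,L,R,M$ and $\delta$. These notions are invariant under scaling of $f$ and $x$, so we may normalize $L$ and $R$.

We use the following extension theorem. It is proved in~\cite{THG} for finite sets and in~\cite{ALM} for arbitrary sets.

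\begin{thm}[\cite{THG,ALM}]\label{thm:ext}
Let values $f_x$ and vectors $g_x$ be given on a subset $X$ of a Euclidean space. Suppose that
\begin{equation}\label{eq:interp}
f_x-f_y-\ip{g_y}{x-y}-\frac1{2L}|g_x-g_y|^2\ge0\qquad(x,y\in X).
\end{equation}
Then some convex function on the whole space with $L$-Lipschitz gradient has value $f_x$ and gradient $g_x$ at every $x\in X$.
\end{thm}

\section{Convergence rate of stable methods}

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all $k\ge1$ and $M\ge1$.
\begin{enumerate}
\item[(i)] In every dimension there is a deterministic $M$-stable span method with $k$ evaluations and
\[
\err(\cA)\le\frac{4}{k\min\{k,1+\log M\}}.
\]
\item[(ii)] For each $\delta\in(0,1)$ there is $d_0=d_0(k,M,\delta)$ such that, if $d\ge d_0$, every $(M,\delta)$-stable method with $k$ evaluations satisfies
\[
\err(\cA)\ge\frac{c}{k^2}\max\left\{1,\frac{\min\{k,\log(1/\delta)\}}{1+\log M}\right\}.
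\]
For span methods one can take $d_0=2k+4$.
\end{enumerate}
\end{thm}

Let us first interpret the theorem. An $M$-stable method is $(M,\re^{-k})$-stable, and for this $\delta$ the two bounds agree up to a constant. Thus, for $1\ll K\le k$, being $K$ times more accurate than steepest descent costs a sensitivity of $\re^{\Theta(K)}$. A sensitivity polynomial in $k$ improves the rate by a factor of order $\log k$ at most. Conversely, a constant improvement factor, however large, is available for large $k$ with a sensitivity independent of $k$.

\begin{rem}
No regularity is required of the intermediate iterates. They may depend discontinuously on the data and may be arbitrarily far away. For span methods, one function and one pair of initial points, depending only on $k,M,\delta$, serve against all methods. For general methods we do not estimate $d_0$.
\end{rem}

We prove (i) here and (ii) in Section~\ref{sec:lower}. The method is Nesterov's scheme with weakened momentum, and its convergence proof is the usual one. A related interpolation between steepest descent and acceleration was used against gradient noise in~\cite{Cyrus}. The point here is the stability estimate.

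\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $L=1$ and $0\le\gamma\le1/2$. Put
\[
a_i=1+\gamma i,\qquad A_i=\sum_{j<i}a_j=i\Bigl(1+\frac{\gamma(i-1)}2\Bigr),\qquad \theta_i=\frac{a_i}{A_{i+1}}.
\]
Then $a_i^2\le A_{i+1}$ and $\theta_i\le\min\{1,2/(i+1)\}$. Let $\alpha_0=\beta_0=0$, and for $i\ge1$ let
\[
\alpha_i=\gamma(i-1)\theta_i\in[0,2\gamma],\qquad \beta_i=(1-\theta_i)(i-1)/i\in[0,1].
\]
Starting from $v_0=0$, iterate
\begin{equation}\label{eq:method}
y_i=x_i+\alpha_iv_i,\qquad x_{i+1}=y_i-\nabla f(y_i),\qquad v_{i+1}=\beta_iv_i-\nabla f(y_i),
\end{equation}
and return $x_k$.

Write $g_i=\nabla f(y_i)$ and $z_i=x_i+\gamma(i-1)v_i$. Then $z_0=x_0$, $y_i=(1-\theta_i)x_i+\theta_iz_i$ and $z_{i+1}=z_i-a_ig_i$. For a minimizer $x^\star$, convexity gives
\begin{align*}
A_{i+1}f(y_i)-A_if(x_i)-a_if^\star&\le a_i\ip{g_i}{z_i-x^\star}\\
&=\tfrac12|z_i-x^\star|^2-\tfrac12|z_{i+1}-x^\star|^2+\tfrac12a_i^2|g_i|^2.
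\end{align*}
Since $f(x_{i+1})\le f(y_i)-|g_i|^2/2$, the quantity $A_i(f(x_i)-f^\star)+|z_i-x^\star|^2/2$ is nonincreasing. Therefore
\begin{equation}\label{eq:rate}
f(x_k)-f^\star\le\frac{|x_0-x^\star|^2}{2A_k}\le\frac{|x_0-x^\star|^2}{k(1+\gamma k)}.
\end{equation}

For stability we use $u_i=x_i-v_i$, whose update contains no gradient:
\[
u_{i+1}=(1-\beta_i)x_i+\beta_iu_i+\alpha_iv_i.
\]
Mark a second run by primes and let $D_i=\max\{|x_i-x_i'|,|u_i-u_i'|\}$. Since $|v_i-v_i'|\le2D_i$, both $|y_i-y_i'|$ and $|u_{i+1}-u_{i+1}'|$ are at most $(1+4\gamma)D_i$. The map $y\mapsto y-\nabla f(y)$ is nonexpansive, so $D_{i+1}\le(1+4\gamma)D_i$. Hence the method is $\re^{4\gamma k}$-stable. The choice
\begin{equation}\label{eq:gamma}
\gamma=\min\Bigl\{\frac12,\frac{\log M}{4k}\Bigr\}
\end{equation}
in \eqref{eq:rate} proves the claim.
\end{proof}

\section{Lower bound}\label{sec:lower}
On a quadratic function, a span method applies a polynomial $q$ of the Hessian to the initial error, and accuracy requires $q$ to be small on a real interval; see~\cite{Nemirovski}. We construct a convex function that looks like the same quadratic from two nearby initial points. The distance between the two outputs, however, measures $q$ at \emph{complex} points of a disc. Potential theory then shows that $q$ cannot be both small on the interval and moderate on the disc. Finally we remove the span assumption.

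\subsection{A function with two quadratic parts}
Put $n=k+1$, and let $\cP_j$ be the real polynomials of degree at most $j$. Let
\[
\DD=\{\lambda\in\CC\mid|\lambda-\tfrac12|<\tfrac12\},\qquad w(\lambda)=(1-\lambda)\bar\lambda .
\]
Note that $\Real w>0$ on $\DD$. Let $\nu$ and $\omega$ be probability measures with infinite support on $[0,1]$ and $\DD$, respectively. We write $\ip{p}{p'}_\nu=\int pp'\,d\nu$ and $\ip{p}{p'}_\omega=\Real\int p\overline{p'}\,d\omega$; primes do not denote derivatives. We call $s>0$ \emph{admissible} if
\begin{align}
s^2\|p\|_\omega^2&<\|p\|_\nu^2&&(0\ne p\in\cP_n),\label{eq:A1}\\
s^2\int\frac{|w|^2}{\Real w}|p|^2\,d\omega&\le\int t(1-t)p(t)^2\,d\nu(t)&&(p\in\cP_k).\label{eq:A2}
\end{align}
If $|w|^2/\Real w$ is bounded $\omega$-almost everywhere, then every small $s$ is admissible, by equivalence of norms in finite dimension. For $\tau\in(0,1)$, let
\[
\Lambda(t)=\tau+(1-\tau)t,\qquad\lambda_0=-\frac{\tau}{1-\tau},\qquad\text{so that }\Lambda(\lambda_0)=0.
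\]

\begin{prop}\label{prop:two}
Let $s$ be admissible. There are a Euclidean space $E$ of dimension $2k+4$, linear isometries $\iota_\pm:(\cP_n,\|\cdot\|_\nu)\to E$ whose ranges meet only at $0$, and a function $f_0\in\cF_{\tau,1}$ on $E$ such that
\begin{gather}
f_0(\iota_\pm p)=\frac12\int\Lambda p^2\,d\nu,\qquad\nabla f_0(\iota_\pm p)=\iota_\pm(\Lambda p)\qquad(p\in\cP_k),\label{eq:quad}\\
|\iota_+1-\iota_-1|=2s,\qquad|\iota_+p-\iota_-p'|\ge s\|p+p'\|_\omega\qquad(p,p'\in\cP_n).\label{eq:sep}
\end{gather}
\end{prop}

\begin{proof}
By \eqref{eq:A1}, the formula
\[
|(p,r)|^2=\bigl(\|p\|_\nu^2-s^2\|p\|_\omega^2\bigr)+s^2\|r\|_\omega^2
\]
defines a Euclidean norm on $E=\cP_n\times\cP_n$. The maps $\iota_\pm p=(p,\pm p)$ are isometries, their ranges meet only at $0$, and \eqref{eq:sep} holds. Moreover,
\begin{equation}\label{eq:cross}
\ip{\iota_+p}{\iota_-p'}=\ip{p}{p'}_\nu-2s^2\ip{p}{p'}_\omega.
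\end{equation}

At $\iota_\pm p$, for $p\in\cP_k$, prescribe the value $\frac12\int tp^2\,d\nu$ and the gradient $\iota_\pm(tp)$. We check \eqref{eq:interp} with $L=1$ for points $x,y$ given by polynomials $p,p'$. If the signs agree, the left-hand side equals
\[
Q=\frac12\int t(1-t)(p-p')^2\,d\nu\ge0.
\]
If the signs differ, only the inner products $\ip{g_y}{x}$ and $\ip{g_x}{g_y}$ change. By \eqref{eq:cross}, the left-hand side becomes
\[
Q+2s^2\Real\int w\,p\,\overline{p'}\,d\omega.
\]
At each point of $\DD$ we have
\[
\Real\bigl(w\,p\,\overline{p'}\bigr)\ge(\Real w)|p'|^2-|w|\,|p-p'|\,|p'|\ge-\frac{|w|^2}{4\Real w}|p-p'|^2.
\]
So \eqref{eq:interp} follows from \eqref{eq:A2} applied to $p-p'$. Let $F$ be the extension given by Theorem~\ref{thm:ext}, and set $f_0=\frac\tau2|\cdot|^2+(1-\tau)F$.
\end{proof}

The minimizer of $f_0$ is $0$, and $|\iota_\pm1|=1$. Run a span method with $k$ evaluations on $f_0$ from $\iota_\pm1$. By \eqref{eq:quad} and induction, its $i$th query is $\iota_\pm p$ for some $p\in\cP_{i-1}$ with $p(\lambda_0)=1$. Its output is $\iota_\pm q_\pm$ with $q_\pm\in\cP_k$ and $q_\pm(\lambda_0)=1$. For any such pair of polynomials, the mean $q=(q_++q_-)/2$ satisfies
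\begin{equation}\label{eq:key}
q(\lambda_0)=1,\qquad\|q\|_\nu\le\max_\pm|\iota_\pm q_\pm|,\qquad\|q\|_\omega\le\frac{|\iota_+q_+-\iota_-q_-|}{|\iota_+1-\iota_-1|}.
\end{equation}
The same holds in any dimension $d>2k+4$, after adding $\frac\tau2|\cdot|^2$ in the remaining coordinates.

\subsection{Choice of the measures}

\begin{lem}\label{lem:pot}
Let $1\le m\le\ell\le n$, $\rho=m\ell/n^2$ and $0<\tau\le\rho/16$. Put $\tau_*=\ell/(500^2mn^2)$. There are measures $\nu,\omega$ as above with the following properties.
\begin{enumerate}
\item[(a)] Let $q\in\cP_n$ and $q(\lambda_0)=1$. If $\|q\|_\omega\le\re^m$, or if $m=\ell$, then
\[
\log(1/\|q\|_\nu)\le0.35+134\,n\sqrt{\tau m/\ell}.
\]
In particular, for $\tau=\tau_*$ this gives $\|q\|_\nu>1/2$.
\item[(b)] Every sufficiently small $s$ is admissible. If $\tau=\tau_*$, every $s\in(0,\re^{-14\ell}]$ is admissible.
\end{enumerate}
\end{lem}

\begin{proof}
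The map $z=\lambda/(1-\lambda)$ sends $\DD$ to the right half-plane, $[0,1)$ to $[0,\infty)$, and $\lambda_0$ to $-\tau$. We also use $\zeta=\sqrt{-z}$ with $\Real\zeta\ge0$. We regard $p\in\cP_n$ as a rational function of $z$ or $\zeta$. It is finite at infinity, and its only possible pole is at $z=-1$, that is $\zeta=1$, with order at most $n$.

Let $P_\zeta$ be the Poisson measure of the right $\zeta$-half-plane at $\zeta$, and let $\nu$ be the image of $P_{\sqrt\tau}$ on $[0,1]$. Let $r$ be a rational function of $\zeta$, finite at infinity, whose only possible pole in $\Real\zeta\ge0$ is at $1$, with order at most $n$. Removing the pole by a Blaschke factor gives
\begin{equation}\label{eq:BW}
|r(\zeta)|^2\le\left|\frac{1+\zeta}{1-\zeta}\right|^{2n}\int|r|^2\,dP_\zeta\qquad(\Real\zeta>0).
\end{equation}

Let $\Pi$ be the Poisson measure of the half-plane $\Real z<\rho$ at $z=0$. Under $\Pi$ we have $z=\rho(1\pm\ri Y)$, where $Y>0$ has density $2/(\pi(1+Y^2))$. With $b=n\sqrt\rho=\sqrt{m\ell}\in[1,\ell]$, define
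\[
W=\min\{1,Y\}\exp\bigl(-11(b\sqrt Y-\ell)_+\bigr),\qquad Z=\int W\,d\Pi .
\]
We have $W\le1$, and integration over $Y\le1$ gives $Z\ge(\log2)/\pi>1/5$. Let $\omega$ be the image of $W\,d\Pi/Z$ in $\DD$. Since $b\sqrt Y>\ell$ only for $Y>\ell/m$,
\begin{equation}\label{eq:logW}
\int\log\frac1W\,d\Pi\le\frac2\pi\left(1+11b\int_{\ell/m}^\infty Y^{-3/2}\,dY\right)=\frac2\pi(1+22m)\le15m.
\end{equation}

(a) Write $\sigma=\|q\|_\nu$; we may assume $\sigma\le1$. Inequality \eqref{eq:BW} at $\zeta=\sqrt\tau\le1/4$ gives $\log(1/\sigma)\le3n\sqrt\tau$, which settles the case $m=\ell$.

Now suppose $\|q\|_\omega\le\re^m$. We have $2\log^+|q|\le\log(1+W|q|^2)+\log(1/W)$. Jensen's inequality and \eqref{eq:logW} give
\[
\int\log^+|q|\,d\Pi\le\tfrac12\log(1+\re^{2m})+\tfrac{15}2m\le9m.
\]
For $|z|\le\rho/2$, Harnack's inequality shows that the Poisson measure of $\{\Real z<\rho\}$ at $z$ is at most $3\Pi$. Removing the pole at $-1$ in this half-plane, and using $\rho\le1$ and $n\rho\le m$, we obtain
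\begin{equation}\label{eq:local}
\log|q|\le n\log\left|\frac{z-1-2\rho}{z+1}\right|+27m\le6n\rho+27m\le33m\qquad(|z|\le\rho/2).
\end{equation}

Next consider the half-disc $\{|\zeta|<\sqrt{\rho/2},\ \Real\zeta>0\}$. Seen from $\sqrt\tau$, its circular arc has harmonic measure
\[
h=\frac4\pi\arctan\sqrt{2\tau/\rho}\le2\sqrt{\tau/\rho}\le\frac12 .
\]
On its diameter, the harmonic measure is at most $P_{\sqrt\tau}$. The function $\log^+(|q|/\sigma)$ is subharmonic there and equals $\log(1/\sigma)$ at $\sqrt\tau$. By Jensen's inequality, its integral against $P_{\sqrt\tau}$ is at most $\frac12\log2$. Hence \eqref{eq:local} yields
\[
\log(1/\sigma)\le\tfrac12\log2+h\bigl(33m+\log(1/\sigma)\bigr).
\]
It follows that $\log(1/\sigma)\le0.35+67mh$. This is the claim, since $m\sqrt{\tau/\rho}=n\sqrt{\tau m/\ell}$. For $\tau=\tau_*$ the bound is $0.618<\log2$.

(b) On the line $\Real z=\rho$ we have $w=\bar z/|1+z|^2$, and therefore
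\begin{equation}\label{eq:w}
\frac{|w|^2}{\Real w}=\frac{|\lambda|^2}{\rho}=\frac{|\zeta|^2}{\rho}\left|\frac{\zeta}{1-\zeta^2}\right|^2.
\end{equation}
This is bounded, which proves the first assertion.

Let $\tau=\tau_*$, so that $\sqrt{\rho/\tau}=500m$. On the same line, $|\arg\zeta|\ge\pi/4$ and so $|1-\zeta|^2\ge1/2$. This gives
\[
\left|\frac{1+\zeta}{1-\zeta}\right|^2=1+\frac{4\Real\zeta}{|1-\zeta|^2}\le\re^{6|\zeta|}.
\]
Also $\Real\zeta\ge\rho Y/(2|\zeta|)$ and $\sqrt\tau\le\sqrt\rho\le|\zeta|\le\sqrt\rho\,(1+\sqrt Y)$. Harnack's inequality in the half-plane gives
\[
\frac{dP_\zeta}{dP_{\sqrt\tau}}\le\frac{(|\zeta|+\sqrt\tau)^2}{\sqrt\tau\,\Real\zeta}\le\frac{8|\zeta|^3}{\sqrt\tau\,\rho Y}.
\]
Apply \eqref{eq:BW} to $r=p$ for $p\in\cP_n$, and to $r=p\,\zeta/(1-\zeta^2)$ for $p\in\cP_k$. On the imaginary $\zeta$-axis, $|\zeta/(1-\zeta^2)|^2=t(1-t)$. Using \eqref{eq:w}, we find in the two cases
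\[
|p|^2\le\Delta\|p\|_\nu^2,\qquad\frac{|w|^2}{\Real w}|p|^2\le\Delta\int t(1-t)p^2\,d\nu,
\]
where
\[
\Delta=\frac{8|\zeta|^5\re^{6n|\zeta|}}{\sqrt\tau\,\rho^2Y}\le\frac{4000m(1+\sqrt Y)^5\re^{6b(1+\sqrt Y)}}{Y}\le\frac{4000\ell\,\re^{6\ell+11b\sqrt Y}}{Y}.
\]
By the definition of $W$, we have $\int\Delta\,d\omega\le20000\,\ell\,\re^{17\ell}<\re^{28\ell}$. Thus \eqref{eq:A1} and \eqref{eq:A2} hold for $s\le\re^{-14\ell}$.
\end{proof}

\subsection{General methods}
We remove the span assumption by thresholds and a random embedding, following~\cite{WS,CDHS}. Two additional issues arise here. The thresholds must be compatible with both quadratic parts. Also, a general method knows the origin, which is common to the two runs, so the minimizer must be moved away from it.

\begin{lem}\label{lem:lift}
There is an absolute constant $L_0\ge1$ with the following property. In the setting of Proposition~\ref{prop:two}, let $0<\varepsilon\le1/(10L_0)$ and $1\le M\le\infty$, where $M=\infty$ means that no stability is assumed. Suppose that for arbitrarily large $d$ there is an $(M,2s)$-stable method with $k$ evaluations and $\err(\cA)\le\varepsilon$. Then there are $q_\pm\in\cP_k$ with
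\begin{equation}\label{eq:pair}
q_\pm(\lambda_0)=1,\qquad\frac12\int\Lambda q_\pm^2\,d\nu\le10L_0\varepsilon,\qquad|\iota_+q_+-\iota_-q_-|\le20Ms.
\end{equation}
\end{lem}

\begin{proof}
Let $\eta>0$ be small. Constants in $\mathrm{O}(\cdot)$ may depend on the data of Proposition~\ref{prop:two}, but not on $\eta$ or $d$. We give $\cP_n$ the inner product of $\nu$.

\emph{Step 1: thresholds.} Define $H$ on $\cP_n$ by $\ip{Hp}{p'}=\int\Lambda pp'\,d\nu$. Then $\tau I\preceq H\preceq I$, and $Hp=\Lambda p$ for $p\in\cP_k$. Let $e_0,\dots,e_n$ be orthonormal for this form, with $\deg e_l=l$, and put $\psi_l=He_l$. We have $\sum_l\psi_l\psi_l^\top=H$, $\|\psi_l\|_\nu\le1$, and $\psi_l\perp\cP_j$ for $l>j$. The function
\[
\phi(p)=\frac12\sum_{l=0}^n\bigl(|\ip{\psi_l}{p}|-\eta\bigr)_+^2
\]
therefore belongs to $\cF_{0,1}$ and satisfies
\begin{gather}
\nabla\phi(p)=Hp+\mathrm{O}(\eta),\qquad\sqrt{\phi(p)}=\sqrt{\ip{Hp}{p}/2}+\mathrm{O}(\eta),\label{eq:approx}\\
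\dist(p,\cP_j)\le\eta,\ j\le k\quad\Longrightarrow\quad\nabla\phi(p)\in\Lambda\cP_j.\label{eq:chain0}
\end{gather}
On the sets
\[
X_\pm=\{0\}\cup\{\xi\in E\mid\dist(\xi,\iota_\pm\cP_k)\le\eta,\ |\xi|\ge\sqrt\eta\},
\]
which meet only at $0$ for small $\eta$, prescribe the values and gradients of $\phi\circ\iota_\pm^\top$.

These data satisfy \eqref{eq:interp} with $L=2$. Within one set this is clear. For nonzero $\xi\in X_+$ and $\xi'\in X_-$, choose $p,p'\in\cP_k$ with $\iota_+p$ and $\iota_-p'$ within $\eta$ of them. Since $f_0\in\cF_{0,1}$, its data at these two points satisfy \eqref{eq:interp} for $L=2$, in either order, with a margin of at least
\[
\tfrac14|\iota_+(\Lambda p)-\iota_-(\Lambda p')|^2 .
\]
This is a positive definite quadratic form in $(p,p')$. By \eqref{eq:approx}, passing to the prescribed data at $\xi,\xi'$ changes the left-hand side of \eqref{eq:interp} by $\mathrm{O}(\eta(|\xi|+|\xi'|))$. For small $\eta$ this is less than the margin, because $|\xi|,|\xi'|\ge\sqrt\eta$.

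Let $F\in\cF_{0,2}$ be an extension. Its minimum is $F(0)=0$, so $F(\xi)\le|\xi|^2$ and $|\nabla F|^2\le4F$. Put $F_1=(\sqrt F-\sqrt\eta)_+^2$. This function vanishes for $|\xi|\le\sqrt\eta$, and $\nabla F_1$ is a scalar multiple of $\nabla F$. Almost everywhere on $\{F>\eta\}$,
\[
0\preceq\nabla^2F_1=\bigl(1-\sqrt{\eta/F}\bigr)\nabla^2F+\sqrt{\eta/F}\,\frac{\nabla F\,\nabla F^\top}{2F}\preceq2I.
\]
Hence $F_1\in\cF_{0,2}$.

\emph{Step 2: moving the minimizer.} Let $B=1/\eta$, viewed also as a constant polynomial. On $E\times\cP_n$, of dimension $N=3k+6$, define
\[
G(\xi,r)=F_1(\xi)+\phi(r-B).
\]
Its minimum value $0$ is attained at $(0,B)$. The points $\xi_\pm=(\iota_\pm1,B)$ are at distance $1$ from $(0,B)$ and at distance $2s$ from each other. Define increasing subspaces
\[
V_j^\pm=\{(\iota_\pm p,Br)\mid p,r\in\cP_j,\ p(\lambda_0)=r(\lambda_0)\}\qquad(0\le j\le k).
\]
Then $V_0^\pm=\spn\{\xi_\pm\}$. By \eqref{eq:chain0} and $\Lambda(\lambda_0)=0$,
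\begin{equation}\label{eq:chain}
\dist(v,V_j^\pm)\le\eta,\ j<k\quad\Longrightarrow\quad\nabla G(v)\in V_{j+1}^\pm .
\end{equation}

\emph{Step 3: random embedding.} Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $D=B+1$. For a linear isometry $U:E\times\cP_n\to\RR^d$, put
\[
f_U(x)=\chi(|x|/D)\,G(U^\top x)+K(|x|-D)_+^2.
\]
On the annulus $2D\le|x|\le3D$ we have $G\le16D^2$ and $|\nabla G|\le8D$. So the Hessian terms that contain derivatives of $\chi$ have total norm at most an absolute constant, which we take as $K\ge1$. The Hessian of $(|x|-D)^2$ is at least $I$ there. Thus $f_U\in\cF_{0,L_0}$ with $L_0=2+3K$, and $f_U$ attains its minimum $0$ at $U(0,B)$.

Normalize the method to $L=L_0$ and $R=1$, and let $U$ be uniformly distributed. Fix a sign, which we omit, and a seed. Run the method from $U\xi_\pm$, with queries $y_1,\dots,y_k$ and output $y_{k+1}$. Call $y_j$ \emph{regular} if $|y_j|>3D$ or $\dist(U^\top y_j,V_{j-1})\le\eta$. We claim that all $y_j$ are regular with probability tending to $1$ as $d\to\infty$, uniformly in the method and the seed.

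After the first irregular point, replace all later points by $0$; this does not change the event in question. By \eqref{eq:chain}, $y_j$ is then a function of
\[
I_j=\bigl(U|_{V_{j-1}},\,U^\top y_1,\dots,U^\top y_{j-1}\bigr).
\]
These data consist of products of $U$ and $U^\top$ with successively chosen vectors. Conditionally on them, the law of $U$ is invariant under orthogonal maps that fix $S_j=UV_{j-1}+\spn\{y_1,\dots,y_{j-1}\}$ pointwise. Let $u_j$ be the normalized component of $y_j$ orthogonal to $S_j$, or $0$ if that component vanishes. Since $\dim S_j\le N+k$, the invariance gives
\[
\EE\,\vartheta^2\le\frac{(k+1)N}{d-N-k},\qquad\text{where }\vartheta^2=\sum_{j=1}^{k+1}|U^\top u_j|^2.
\]
The nonzero $u_j$ are orthonormal, and $y_j=Uv+u$ with $v\in V_{j-1}$ and $u\in\spn\{u_1,\dots,u_j\}$. We have $|U^\top u|\le\vartheta|u|$ and $|y_j|\ge|(I-UU^\top)u|\ge(1-\vartheta)|u|$. If $\vartheta<1$ and $|y_j|\le3D$, it follows that
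\[
\dist(U^\top y_j,V_{j-1})\le\frac{3D\vartheta}{1-\vartheta}.
\]
This proves the claim.

\emph{Step 4: passing to the limit.} Choose $d$ so that each of the two runs is regular with probability at least $0.9$. By Markov's inequality, each output has value at most $10L_0\varepsilon$ with probability at least $0.9$. Likewise the outputs are within $20Ms$ of each other with probability at least $0.9$. Fix an outcome in which all five events occur.

Since $10L_0\varepsilon\le1$, both outputs $y^\pm$ have norm at most $D+1\le2D$. Hence $G(U^\top y^\pm)\le10L_0\varepsilon$, and $U^\top y^\pm$ is within $\eta$ of some $(\iota_\pm p_\pm,Br_\pm)\in V_k^\pm$. By \eqref{eq:approx} and the definition of $F_1$,
\[
\sqrt{\ip{Hp_\pm}{p_\pm}/2}\le\sqrt{10L_0\varepsilon}+\mathrm{O}(\sqrt\eta),\qquad B\|r_\pm-1\|_\nu=\mathrm{O}(1).
\]
In particular, $p_\pm$ is bounded and $p_\pm(\lambda_0)=r_\pm(\lambda_0)=1+\mathrm{O}(\eta)$. Also $|\iota_+p_+-\iota_-p_-|\le20Ms+2\eta$. Any limit point of $(p_+,p_-)$ as $\eta\to0$ satisfies \eqref{eq:pair}.
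\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $m_0=\log(10M)$ and $\ell_0=\min\{n,\frac1{14}\log(2/\delta)\}$. If $m_0\le\ell_0$, take $(m,\ell,s)=(m_0,\ell_0,\delta/2)$. Otherwise take $(m,\ell,s)=(1,1,\re^{-14})$ and discard the stability assumption, that is, use $M=\infty$ below. In both cases take
\[
\tau=\tau_*=\frac{\max\{1,\ell_0/m_0\}}{(500n)^2}
\]
and the measures of Lemma~\ref{lem:pot}. Then $s$ is admissible. It suffices to prove $\err(\cA)>\varepsilon:=\tau/(80L_0)$.

Suppose that this fails for a span method in dimension $d\ge2k+4$. Running it on $f_0$ from $\iota_\pm1$ and applying Markov's inequality gives polynomials satisfying \eqref{eq:pair}. If it fails for general methods in arbitrarily large dimensions, Lemma~\ref{lem:lift} gives such polynomials too. Since $\Lambda\ge\tau$ on $[0,1]$, they satisfy $\|q_\pm\|_\nu\le1/2$. By \eqref{eq:key}, their mean has $q(\lambda_0)=1$ and $\|q\|_\nu\le1/2$. In the case $m_0\le\ell_0$ we also have $\|q\|_\omega\le10M=\re^m$, and in the other case $m=\ell$. Both contradict Lemma~\ref{lem:pot}(a).
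\end{proof}

\section{Illustrating examples}\label{sec:ex}
Consider first any family of methods with a dimension-free guarantee $\err\le C_0k^{-p}$, where $1<p\le2$. By Theorem~\ref{thm:main}, in sufficiently high dimension its Lipschitz constant satisfies
\[
1+\log M\ge(c/C_0)\,k^{p-1},
\]
and the exponent $p-1$ cannot be improved in general. This applies to the silver step sizes~\cite{AP}, for which $p=\log_2(1+\sqrt2)$. It also applies to every explicit discretization of Nesterov's ODE that retains $p=2$. For $p=2$ the effect is not confined to infinitesimal perturbations: for each $\delta\in[\re^{-k},1)$, the worst-case amplification of perturbations of size $\delta R$ is at least $\re^{-1}\delta^{-c/C_0}$.

In the rest of this section, methods are deterministic span methods with $k$ evaluations, $d\ge2k+4$, and $c,C$ denote positive absolute constants. We now return to the question of~\cite{USM22} about expanding stability domains, in the case of the gradient flow.

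\begin{prop}\label{prop:time}
Let $\cA$ be $M$-stable with $M\ge1$, and let $x(\cdot)$ denote the gradient flow from $x_0$. Suppose that
\[
|\cA_f(x_0)-x(T)|\le\tfrac14\dist(x_0,\operatorname{argmin}f)
\]
for all $f\in\cF_{0,L}$ and all $x_0$. Then $LT\le Ck\min\{k,1+\log M\}$. If the coefficients of the method are fixed in advance, accuracy need only be assumed for the test equations $\dot x=-\lambda x$ with $0<\lambda\le L$.
\end{prop}

\begin{proof}
Let $L=1$. Use Lemma~\ref{lem:pot} with $m=\min\{n,1+\log M\}$, $\ell=n$ and $\tau=\tau_*=1/(500^2mn)$, and take an admissible $s$. Suppose that $\tau T\ge\log4$. By strong convexity, the flows of $f_0$ from $\iota_\pm1$ satisfy $|x(T)|\le1/4$, so $\|q_\pm\|_\nu\le1/2$. For fixed coefficients, $q_\pm(t)$ is the numerical solution of the test equation with $\lambda=\Lambda(t)\in[\tau,1]$ and $x_0=1$, which gives the same bound. Together with \eqref{eq:key}, this contradicts Lemma~\ref{lem:pot}(a).
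\end{proof}

For bounded $M$ we recover the bound $LT=\mathrm{O}(k)$, with no assumption on the stability domains or on the time rescaling. A Chebyshev scheme that accurately covers time $T\gg k/L$ on the test equations must amplify perturbations by $\exp(cLT/k)$ on some smooth convex function, although the exact flow is nonexpansive.

Next we consider strongly convex functions.

\begin{thm}
Let $0<\mu<L$ and $\kappa=L/\mu$.
\begin{enumerate}
\item[(i)] The least $M$ for which some method is $M$-stable on $\cF_{\mu,L}$ is exactly $\bigl(\frac{\kappa-1}{\kappa+1}\bigr)^k$. It is attained by steepest descent with $h=2/(L+\mu)$.
\item[(ii)] Let $\kappa\ge16$ and $M\ge1$. Let $\sigma^\star$ be the infimum, over methods that are $M$-stable on $\cF_{\mu,L}$, of the worst-case ratio $|\cA_f(x_0)-x^\star|/|x_0-x^\star|$ on this class. Then
\[
\re^{-C(1+\Phi)}\le\sigma^\star\le2\re^{-c\Phi},\qquad\Phi=\frac k\kappa+\sqrt{\frac{k\min\{k,\log M\}}{\kappa}}.
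\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $L=1$ and $\tau=1/\kappa$. In both lower bounds we take $s$ small enough to be admissible.

(i) The contraction factor of steepest descent is classical. For the lower bound, let $\nu$ be Lebesgue measure. Let $\omega$ be the harmonic measure of the circle $|\lambda-\frac12|=a<\frac12$ seen from $\lambda_0$. The polynomial $q$ in \eqref{eq:key} has $\|q\|_\omega\le M$. The function $q(\lambda)\,a^k/(\lambda-\frac12)^k$ is bounded and analytic outside the circle, so
\[
M\ge\|q\|_\omega\ge\left(\frac{a}{|\lambda_0-\frac12|}\right)^k=\left(2a\,\frac{\kappa-1}{\kappa+1}\right)^k.
\]
Now let $a\to1/2$.

(ii) Apply Lemma~\ref{lem:pot}(a) and \eqref{eq:key} with $\ell=n$ and $m=\min\{n,\max\{1,\log M,16n/\kappa\}\}$. The condition $\tau\le\rho/16$ holds, and we obtain
\[
\log(1/\sigma^\star)\le0.35+134\sqrt{nm/\kappa}\le C(1+\Phi).
\]
For the upper bound, take $\gamma$ from \eqref{eq:gamma}. Restart \eqref{eq:method} every $k_0=\lceil\min\{4\kappa,\sqrt{8\kappa/\gamma}\}\rceil$ steps, and stop after $\lfloor k/k_0\rfloor$ cycles. Since $A_{k_0}\ge\max\{k_0,\gamma k_0^2/2\}\ge4\kappa$, estimate \eqref{eq:rate} and strong convexity show that each cycle halves the distance to $x^\star$. Moreover $k/k_0\ge c\Phi$. The Lipschitz constants of the cycles multiply to at most $\re^{4\gamma k}\le M$.
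\end{proof}

One gap remains. Theorem~\ref{thm:main}(ii) is sharp for $\delta\le\re^{-k}$, and hence for Lipschitz stability, but we have not shown it to be sharp for larger perturbations. For bounded $M$ and $\re^{-k}\le\delta\le1/k$, it gives an error of order at least $\log(1/\delta)/k^2$. Computing a proximal point accurately, as in~\cite{AK22,ZYKH}, gives order $\log^2(1/\delta)/k^2$. The correct power of this logarithm is left open.

\end{document}
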